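# A Short Proof That Best Response and Replicator Dynamics Can Have Almost Disjoint Basins of Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Golman and Page proved that, in a suitable symmetric three-by-three game, best response dynamics and replicator dynamics select different strict equilibria from all but an arbitrarily small fraction of initial conditions. This note gives a simpler proof, using a game in which two of the actions play a zero-sum contest. The contest cancels from the average payoff, so the replicator share of the remaining action obeys a scalar equation that carries it to one. Best response dynamics instead move in a single straight line to the winner of the contest. Both statements hold outside a set of relative area less than $4/N$, where $N>2$ is the parameter of the game.

KEYWORDS: Basins of attraction, best response dynamics, equilibrium selection, replicator dynamics, stag hunt.

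JEL classification code: C73

## 1 Background

A strict equilibrium attracts nearby populations under both best response dynamics (Gilboa and Matsui, 1991) and replicator dynamics (Taylor and Jonker, 1978). In a symmetric game with two actions, the two rules also push the population in the same direction at every interior state. The main theorem of Golman and Page (2010a, Theorem 1) says that a third action can destroy this agreement almost completely: the rules can share their outcome on an arbitrarily small fraction of initial conditions.

Their proof uses the payoff matrix

$$\begin{pmatrix} 1 & -N & -N^{-1}\\ 2-N^3 & 2 & 2\\ 0&0&0\end{pmatrix}.$$

Its best response paths have two legs, first toward action 3 and then toward action 2, and action 1 has to be ruled out along both. Its replicator equation is handled by expanding a polynomial in all three shares and comparing terms of different orders in $N$. Castro (2016, Section 4.1) revisits this example. She also gives a second family, with a fully mixed equilibrium, in which the two basins of one pure equilibrium have vanishing intersection. Golman (2011) studies related disagreements in populations that mix learning rules.

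In the proof below, the best response never changes along a best response path, and an exact scalar equation replaces the polynomial estimate. No earlier result is needed.

Two ideas are borrowed. The first is a predator and a prey whose payoffs cancel from the population average. It comes from the four-action stag hunt in Golman and Page (2010a, Proposition 3; see also 2010b). There the predator is only a temporary best response, and the proof compares the times at which two other actions overtake it. The step taken here is to make the predator a strict equilibrium, which removes both the fourth action and the switch. Specifically, game (1) below is obtained from theirs by deleting the safe action, subtracting its payoff from the cooperative row, and dividing by $N$. The second idea is standard: best response paths run straight toward a strict equilibrium once it is the only best response (see Hofbauer and Sigmund, 2003).

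Section 2 defines the learning rules, and Section 3 contains the whole proof. Section 4, which is not needed for that proof, applies the same game to more general rules. Section 5 concludes.

## 2 The Learning Rules

A single population plays a symmetric game with payoff matrix $A$. Its state $\mathbf x$ lies in the simplex $\triangle$, whose vertices $\mathbf e_i$ are the pure actions. Action $i$ earns $\pi_i=(A\mathbf x)_i$, and the average payoff is $\bar\pi=\sum_i x_i\pi_i$. The vertex $\mathbf e_i$ is a *strict equilibrium* if action $i$ is the only best response to it.

The replicator dynamics are

$$\dot x_i=x_i(\pi_i-\bar\pi).$$

The best response dynamics are

$$\dot{\mathbf x}\in \mathrm{BR}(\mathbf x)-\mathbf x,$$

where $\mathrm{BR}(\mathbf x)$ is the set of mixed best responses to $\mathbf x$. A solution is a locally absolutely continuous path $[0,\infty)\to\triangle$ that obeys the rule at almost every time. Sets of initial conditions are measured by area, normalized so that $\triangle$ has area one.

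### 2.1 An Example

Take a two-action stag hunt with $\pi_1=x_1-1/N$ and $\pi_2=0$. Both rules lead to action 1 whenever $x_1>1/N$.

Now split the players of action 2 into predators and prey, and let each prey pay $N$ to any predator it meets. These transfers change neither $\pi_1$ nor $\bar\pi$, so they have no effect on the replicator equation for $x_1$. They do, however, make predation the best response on most of the simplex. This is the game used in the proof.

## 3 Results

**Theorem 1** (Golman and Page). *For every $\epsilon>0$ there is a symmetric three-by-three game, with strict equilibria $\mathbf e_1$ and $\mathbf e_2$, that has the following property. Outside a set of initial conditions of area less than $\epsilon$, the replicator dynamics converge to $\mathbf e_1$ and every solution of the best response dynamics converges to $\mathbf e_2$. In particular, the two rules lead to the same outcome from less than a fraction $\epsilon$ of initial conditions.*

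For $N>2$, take the game

$$A=\begin{pmatrix} 1-\frac1N & -\frac1N & -\frac1N\\ 0&0&N\\ 0&-N&0\end{pmatrix},\qquad\text{so that}\qquad \pi_1=x_1-\tfrac1N,\quad \pi_2=Nx_3,\quad \pi_3=-Nx_2. \tag{1}$$

In each of the first two columns, the diagonal entry is strictly the largest. Hence $\mathbf e_1$ and $\mathbf e_2$ are strict equilibria.

**Lemma 1.** *If $x_3(0)>1/N$, the only solution of the best response dynamics is $\mathbf x(t)=\mathbf e_2+e^{-t}(\mathbf x(0)-\mathbf e_2)$, which converges to $\mathbf e_2$.*

**Proof.** The set $D$ on which action 2 is the only best response is convex and open in $\triangle$. It contains $\mathbf e_2$. It also contains $\mathbf x(0)$, where $\pi_2>1>\max(\pi_1,\pi_3)$. So it contains the segment joining these points. In $D$ the dynamics read $\dot{\mathbf x}=\mathbf e_2-\mathbf x$, and the stated path solves this equation while staying on the segment. Any solution follows this path up to its first exit from $D$. At that time it would still be on the segment, so there is no exit. ∎

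**Lemma 2.** *If $x_1(0)>1/N$, the replicator dynamics converge to $\mathbf e_1$.*

**Proof.** Since $x_2\pi_2+x_3\pi_3=0$, we have $\bar\pi=x_1\pi_1$. Therefore

$$\dot x_1=x_1(1-x_1)\left(x_1-\tfrac1N\right).$$

The right side is positive on $(1/N,1)$ and zero at $1$, so $x_1(t)\to1$. ∎

**Proof of Theorem 1.** Both lemmas apply on

$$T_N=\{\mathbf x\in\triangle:\ x_1>1/N,\ x_3>1/N\}.$$

This triangle is similar to $\triangle$ with ratio $1-2/N$, so its area is $(1-2/N)^2>1-4/N$. Choose $N>\max(2,4/\epsilon)$. ∎

## 4 Broader Classes of Dynamics

Golman and Page (2010a, Section 4) also obtain vanishing overlap for two general classes of rules. Game (1) serves for these as well. Only the following parts of their definitions are needed.

A *one-sided payoff positive dynamic* has $\dot x_i>0$ whenever $x_i>0$ and $\pi_i>\bar\pi$.

A *threshold dynamic* comes with a function $K(t)\ge\hat K>0$. Call an action *low* if it is not a best response and the actions earning strictly less than it have total share below $K(t)$. The requirement is that a low action $i$ has $\dot x_i=0$ if $x_i=0$, and otherwise has $\dot x_i/x_i\le\dot x_j/x_j$ for all $j$ with $x_j>0$. The dynamic is *properly scaled* if, for some $\kappa>0$, its speed is at least $\kappa$ times the distance to the nearest Nash equilibrium. Speed and distance will be measured in the $\ell^1$ norm.

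**Theorem 2.** *In game (1), let $N>2$ and $\mathbf x(0)\in T_N$.*

*(a) Along every solution of a one-sided payoff positive dynamic, $x_1$ is nondecreasing. If the dynamic is given by a continuous, time-independent vector field, the solution converges to $\mathbf e_1$.*

*(b) If $N>1/\hat K$, every solution of a properly scaled threshold dynamic converges to $\mathbf e_2$.*

**Proof.** (a) We have $\pi_1-\bar\pi=(1-x_1)(x_1-1/N)$, so $\dot x_1>0$ whenever $1/N<x_1<1$. Thus $x_1$ is nondecreasing, with some limit $L$. If $L<1$, a continuous vector field has $\dot x_1$ bounded below by a positive constant on the compact set $\{x_1(0)\le x_1\le L\}$. The solution could not then stay in that set forever, so $L=1$.

(b) Put $r=-\min\{\dot x_j/x_j: x_j>0\}$. At almost every time,

$$\dot x_j\ge-rx_j\ \text{ for all } j,\ \text{ with equality if } j \text{ is low.} \tag{2}$$

Since $\sum_j\dot x_j=0$, this gives $r\ge0$ and $\|\dot{\mathbf x}\|_1\le2r$.

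Action 3 is low throughout the set $D$ of Lemma 1. Indeed, either no action earns less than it, or only action 1 does. In the second case $\pi_1<\pi_3\le0$, so $x_1<1/N<\hat K$.

Let $h=x_1-Nx_3$ and $C=\{h\le0\}$, so that $T_N\subset C$. On $C$ we have $\pi_2\ge x_1>\pi_1$ and $\pi_2-\pi_3=N(1-x_1)>0$. Hence $D$ is an open neighborhood of the closed set $C$. At points of $D$ where $h>0$ we have $x_3<1/N<\hat K$, so action 1 is low as well, and (2) gives $\dot h=-rh\le0$. The solution therefore never leaves $C$.

It follows that $\dot x_3=-rx_3$ almost everywhere, so $x_3$ decreases to a limit $c\ge0$. Every Nash equilibrium has $x_3=0$, because $x_3>0$ implies $\pi_2>0\ge\pi_3$. Proper scaling thus gives $2r\ge\kappa c$. If $c$ were positive, $x_3$ would decay exponentially to zero, a contradiction. So $x_3\to0$, and $x_1\le Nx_3\to0$. ∎

## 5 Discussion

The two lemmas show why the rules disagree. Best responders compare action 1 with the *better* of the other two actions, so a large transfer from prey to predator decides their choice. The replicator share of action 1 depends only on the *average* payoff of the other two, in which the transfer cancels.

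This note does not reprove the separate necessary and sufficient conditions of Golman and Page (their Theorems 2–5). It does bear on how the necessary condition is read. That condition says that, when the overlap vanishes, a pure equilibrium that is evolutionarily stable on a fixed neighborhood is almost never the initial best response. Game (1) agrees with it. The equilibrium $\mathbf e_1$ has this uniform stability, and it is a best response only where $x_3\le1/N$. The equilibrium $\mathbf e_2$ lacks it, since $\pi_2<\bar\pi$ whenever $x_3=0$ and $x_1>1/N$. But the condition does not force initial incentives to point away from every equilibrium. Throughout $T_N$ they point directly at a strict equilibrium, and best response dynamics converge to it.

## References

[1] Castro, S.B.S.D., 2016. Learning by replicator and best-response: the importance of being indifferent. arXiv:1602.00906.

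[2] Gilboa, I., Matsui, A., 1991. Social stability and equilibrium. *Econometrica* 59, 859–867.

[3] Golman, R., 2011. Why learning doesn't add up: equilibrium selection with a composition of learning rules. *Int. J. Game Theory* 40, 719–733.

[4] Golman, R., Page, S.E., 2010a. Basins of attraction and equilibrium selection under different learning rules. *J. Evol. Econ.* 20, 49–72. Statement numbers refer to the manuscript of May 22, 2009.

[5] Golman, R., Page, S.E., 2010b. Individual and cultural learning in stag hunt games with multiple actions. *J. Econ. Behav. Organ.* 73, 359–376.

[6] Hofbauer, J., Sigmund, K., 2003. Evolutionary game dynamics. *Bull. Am. Math. Soc.* 40, 479–519.

[7] Taylor, P.D., Jonker, L., 1978. Evolutionarily stable strategies and game dynamics. *Math. Biosci.* 40, 145–156.
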